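# Forward Passes Times Backward Passes: A Near-Optimal Rate for Convex Losses of Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Malladi et al. (2023) showed that language models can be fine-tuned with forward passes alone. Their theory bounds the slowdown relative to SGD by the effective rank $r$ of the Hessian, which suggests that one backward pass is worth about $r$ forward passes. We show that on convex losses the two budgets multiply.

Consider $\ell$-smooth convex losses, in any dimension, with Hessian trace at most $r\ell$ at every point and a minimizer within distance $R$. Up to a squared logarithm, the best worst-case error from $N$ exact gradients and $Q$ exact loss values is
$$\frac{\ell R^2}{(N+1)\,(N+1+Q/r)}.$$
Thus, for $Q\gg rN$, adding $N$ backward passes divides the optimal forward-only error by about $N$. We also determine the additional error caused by minibatch noise of bounded variance.

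The upper bound uses forward passes to choose where to backpropagate. The lower bound covers all randomized algorithms, with unrestricted queries and unlimited precision. It rests on a new dithering lemma: a tiny random perturbation of the loss makes each exact value worth only logarithmically many bits.

## 1 Introduction

A backward pass through a large network needs much more memory than a forward pass. MeZO [1] avoids backward passes by estimating gradients from differences of loss values. Classical analyses of such methods lose a factor equal to the number of parameters [2, 3]. When the Hessian has low effective rank, this dependence disappears [1, 4, 5].

These results leave open how much is lost by giving up backpropagation. They also do not say how to use a small number of backward passes, although practical optimizers already mix the two kinds of pass [6]. If the two were interchangeable at a fixed rate, mixing would be pointless: any sufficient pair of budgets would contain a constant fraction of what one kind needs alone.

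We show that mixing gives a polynomial gain. Take a noiseless convex loss with $\ell=R=r=1$. Up to logarithms, error $\delta$ requires $\delta^{-1}$ forward passes alone or $\delta^{-1/2}$ backward passes alone in the worst case. Yet $O(\delta^{-3/4})$ forward passes and $O(\delta^{-1/4})$ backward passes suffice together.

All our results concern convex losses with a pointwise bound on the Hessian trace (Assumption 1).

1. We give an algorithm with error $O\big(r\ell R^2/(NQ)+\sigma R/\sqrt N\big)$ for $Q\gtrsim N\ge1$, where $\sigma^2$ bounds the variance of minibatch gradients (Theorem 2). The bound does not depend on the dimension.
2. We prove a lower bound for every pair $(N,Q)$. It determines the minimax error up to a squared logarithm, and up to a constant when $Q\ge N^2$ (Theorem 1).
3. We prove a general lemma that reduces lower bounds for exact function values to counting arguments, even when gradients are also available (Lemma 3).

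## 2 Optimization with forward and backward passes

We minimize $\mathcal L:\mathbb R^d\to\mathbb R$ starting from $\theta_0=0$, and write $\mathcal L^*=\min\mathcal L$. The letter $C$ denotes absolute constants.

**Assumption 1 (Convexity and pointwise effective rank).** The loss is $C^2$ and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. For some $r\ge1$ and all $\theta$,
$$0\preceq\nabla^2\mathcal L(\theta)\preceq\ell I,\qquad \operatorname{tr}\nabla^2\mathcal L(\theta)\le\tau:=r\ell .$$

The trace condition is the one used in [4, 5]. A convex loss satisfies it if the local effective rank assumption of [1] holds at every point. We do not require one matrix to dominate the Hessian on a neighborhood.

Minibatches $\mathcal B$ are drawn independently and satisfy
$$\mathbb E\,\nabla\mathcal L(\theta;\mathcal B)=\nabla\mathcal L(\theta),\qquad \mathbb E\|\nabla\mathcal L(\theta;\mathcal B)-\nabla\mathcal L(\theta)\|^2\le\sigma^2 .$$
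Each minibatch loss is $\bar\ell$-smooth for some known $\bar\ell\ge\ell$, which will not enter the rates. Full-batch training is the case $\sigma=0$.

**Definition 1 (Minimax error).** A *forward pass* returns $\mathcal L(\theta;\mathcal B)$ exactly. A *backward pass* also returns $\nabla\mathcal L(\theta;\mathcal B)$. The point is arbitrary, and the minibatch may be new or reused. We set
$$\mathrm{Err}(N,Q)=\inf\sup\ \mathbb E[\mathcal L(\hat\theta)-\mathcal L^*].$$
The infimum is over measurable randomized algorithms that know $d,\ell,\bar\ell,r,R,\sigma$ and use at most $N$ backward and $Q$ forward passes. The supremum is over all dimensions and all losses as above.

**Definition 2 (SPSA estimate [1, 7]).** For $z\sim\mathcal N(0,I_d)$ and a perturbation scale $\epsilon>0$,
$$\hat\nabla\mathcal L(\theta;\mathcal B)=\frac{\mathcal L(\theta+\epsilon z;\mathcal B)-\mathcal L(\theta-\epsilon z;\mathcal B)}{2\epsilon}\,z .$$

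### 2.1 Using forward passes to choose where to backpropagate

Our method runs accelerated gradient descent [8] on the Moreau envelope
$$\phi(y)=\min_x\Big\{\mathcal L(x)+\frac\lambda2\|x-y\|^2\Big\}.$$
This function is convex and $\lambda$-smooth, and it has the same minimum and minimizers as $\mathcal L$. If $p$ attains the minimum above, then $\nabla\phi(y)=\lambda(y-p)=\nabla\mathcal L(p)$.

In high dimension, a few forward passes cannot bring us close to $p$. We only need a point whose *gradient* can stand in for the gradient at $p$. About $\tau/\lambda$ MeZO steps, pulled toward $y$, find such a point. We backpropagate there, keep the gradient, and discard the point.

> **Algorithm 1.** Parameters: $N\ge0$, an integer $n\ge1$, and $\lambda\ge256\tau/n$.
>
> Set $\eta=1/(n\lambda)$, $\alpha_t=t/(6\lambda)$, $A_t=t(t+1)/(12\lambda)$ and $w_0=v_0=\theta_0$.
>
> For $t=1,\dots,N$:
> 1. Set $y=(A_{t-1}w_{t-1}+\alpha_tv_{t-1})/A_t$.
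> 2. Draw $S$ uniformly from $\{n+1,\dots,545n\}$ and set $x=\mathrm{Settle}(y,S)$.
> 3. Compute $\tilde g=\nabla\mathcal L(x;\mathcal B)$ on a new minibatch.
> 4. Set $w_t=y-\tilde g/\lambda$ and $v_t=v_{t-1}-\alpha_t\tilde g$.
>
> Return $\hat\theta=\mathrm{Settle}(w_N,n)$.
>
> **Subroutine** $\mathrm{Settle}(y,S)$. Start from $x_0=y$ and return $x_S$, where each step uses a new $z$ and a new minibatch:
> $$x_{s+1}=\frac{x_s-\eta\hat\nabla\mathcal L(x_s;\mathcal B_s)+\beta_sy}{1+\beta_s},\qquad \beta_s=\begin{cases}2/(s+1),&s<n,\\ 1/n,&s\ge n.\end{cases}$$

The algorithm uses $N$ backward passes, at most $2(545N+1)n$ forward passes, and a constant number of vectors in $\mathbb R^d$. We have not optimized the constants.

## 3 Theory

Let $T=Q+\lceil r\rceil(N+1)+1$, and define
$$\Delta=\frac{\ell R^2}{(N+1)(N+1+Q/r)},\qquad \Xi=\min\Big\{\frac{\sigma R}{\sqrt N},\ \Big(\frac{\tau\sigma^2R^4}{Q}\Big)^{1/3},\ \ell R^2\Big\}.$$
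Terms with a zero denominator are omitted from the minimum.

**Theorem 1 (Product law).** Under Assumption 1, for all integers $N,Q\ge0$,
$$\frac1C\Big(\frac{\Delta}{\log^2T}+\Xi\Big)\ \le\ \mathrm{Err}(N,Q)\ \le\ C\,(\Delta+\Xi).$$
If $Q\ge N^2$, the lower bound holds without the logarithm, even for quadratic losses.

The budgets multiply in the optimization term $\Delta$. In the noise term $\Xi$, only the more useful budget matters. We state the main steps below and prove them in Appendix A.

### 3.1 Per-step analysis

Fix $y$, let $p$ be its proximal point, and put $g^*=\nabla\phi(y)$ and $\kappa=\eta\tau\le1/256$. Define
$$D(x)=\mathcal L(p)-\mathcal L(x)-\langle\nabla\mathcal L(x),p-x\rangle\ge0,\qquad \Gamma(x)=D(x)+\frac{\|\nabla\mathcal L(x)-g^*\|^2}{2\lambda}.$$
Replacing $\mathcal L$ by its tangent plane at $x$ in the definition of $\phi$ gives
$$\phi(u)\ge\phi(y)+\langle\nabla\mathcal L(x),u-y\rangle-\Gamma(x)\qquad\text{for all }u.\tag{1}$$
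So $\Gamma(x)$ measures how well $\nabla\mathcal L(x)$ serves as a gradient of $\phi$ at $y$. It can be small even when $x$ is far from $p$.

As in [1], we first analyze the limit $\epsilon\to0$, where $\hat\nabla\mathcal L=zz^\top\nabla\mathcal L(\cdot\,;\mathcal B)$. Lemmas 1 and 2 refer to this limit.

**Lemma 1 (Anchored descent).** For $\gamma\in\mathbb R^d$, let $\Psi(x)=\mathcal L(x)-\mathcal L(p)-\langle\gamma,x-p\rangle$. Conditionally on $x_s$,
$$\mathbb E\big[(1+\beta_s)\Psi(x_{s+1})+\beta_sD(x_{s+1})\big]+\frac\eta2\|\nabla\mathcal L(x_s)-\gamma\|^2\le\Psi(x_s)+2\eta\|n\beta_sg^*-\gamma\|^2+4\eta\kappa(\|\gamma\|^2+\sigma^2).$$

The potential $\Psi$ contains no squared distance, so the perturbations enter only through the Hessian trace.

**Lemma 2 (Guarantee for Settle).** For $S$ uniform on $\{n+1,\dots,545n\}$,
$$\mathbb E\,\mathcal L(x_n)-\mathcal L^*\le34\big(\phi(y)-\mathcal L^*\big)+\frac{2\kappa\sigma^2}{\lambda},\qquad \mathbb E\,\Gamma(x_S)\le\frac{\|g^*\|^2+\sigma^2}{16\lambda}.$$

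### 3.2 Global convergence analysis

Acceleration usually accumulates oracle errors. Here the noiseless part of the error is a small multiple of $\|g^*\|^2/\lambda$, so the gradient step absorbs it.

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds, $N\ge1$ and $Q\ge1092N$. Run Algorithm 1 with
$$n=\lfloor Q/(1092N)\rfloor,\qquad \lambda=\max\{256\tau/n,\ \sigma N^{3/2}/R\}.$$
If $\epsilon>0$ is small enough in terms of the budgets and the known parameters, then
$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L^*\le C\Big(\frac{r\ell R^2}{NQ}+\frac{\sigma R}{\sqrt N}\Big).$$

The global analysis in [1] assumes the PL inequality $\frac12\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\mathcal L^*)$. In the full-batch case it uses $O(r\ell/\mu)$ forward passes to halve the error. For convex losses, backward passes divide this count.

**Corollary 1 (PL losses).** Suppose Assumption 1 and the PL inequality hold, and $\sigma=0$. For any $N\ge0$, expected error $\delta\le\ell R^2/2$ is reached in $O(\log(\ell R^2/\delta))$ rounds. Each round uses at most $N$ backward passes and $O\big(1+\frac{r\ell}{\mu(N+1)}\big)$ forward passes.

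Theorem 1 also says how to divide a budget when backward passes are expensive.

**Corollary 2 (Dividing a budget).** Suppose Assumption 1 holds, $\sigma=0$, and a backward pass costs $c\ge1$ forward passes. With total budget $U\ge c$, the minimax error is $\ell R^2\,c\min\{c,r\}/U^2$ up to logarithms. Allotting half the budget to each kind of pass attains it.

For comparison, backward passes alone give $\ell R^2c^2/U^2$, and forward passes alone give $\ell R^2/(1+U/r)$.

### 3.3 Lower bound

Our hard loss hides $d$ signs behind random offsets, and a gradient exposes only the coordinates near the maximum. We will show that $N$ gradients find nearly all the signs with probability only $e^{-\Omega(d)}$. If each forward pass returned $O(\log d)$ bits, a union bound over its answers would finish the proof.

An exact value, however, has infinitely many digits. We cannot round it or add independent noise to it, because all answers must come from one smooth convex function chosen in advance. Instead we add a small random function that fluctuates at every scale.

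A *ball query* at $x$ returns the restriction of a function to the unit ball around $x$.

**Lemma 3 (Smooth dithering).** Let $M\ge d\ge2$. There is a random $C^2$ function $e:\mathbb R^d\to\mathbb R$ with the following properties.

1. With probability at least $9/10$, both $|e|\le1/M$ and $\|\nabla^2e\|\le1/M$ hold everywhere.
2. Let $\mathcal A$ make $Q$ value queries and $N$ value-and-gradient queries, with $N+Q\le M$. There is a randomized algorithm $\mathcal A'$ that makes only $N$ ball queries and satisfies
$$\Pr[\mathcal A(h+e)\in E]\le M^{CQ}\,\Pr[\mathcal A'(h)\in E].$$
This holds for every Borel set $E$ of outputs and every $C^3$ function $h$ that is supported in the ball of radius $M$ and has $\|D^3h\|_\infty\le M$.

**Theorem 3 (Lower bound).** Fix $\ell,R>0$, $r\ge1$ and $N,Q\ge0$. There is a dimension $d=O(T\log T)$ in which every randomized algorithm with these budgets has expected error at least $\Delta/(C\log^2T)$ on some noiseless loss satisfying Assumption 1.

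## 4 Related work

**Zeroth-order optimization with low effective rank.** Malladi et al. [1] proved dimension-free descent under a local Hessian envelope. Yue et al. [4] obtained a trace-dependent $1/Q$ rate for convex quadratics, and accelerated rates in terms of the square roots of the eigenvalues. Akiyama [5] proved stationarity and PL rates from a pointwise trace-norm bound. These works use forward passes only. At the other endpoint, $Q=0$, our upper bound is the classical accelerated rate [8, 9]. Our contribution is the tradeoff between these endpoints. We know of no earlier rate governed by the product of the two budgets.

**Mixed oracles and proximal methods.** Addax [6] adds a first-order and a zeroth-order gradient estimate at each step. Sliding methods [10, 11] assign different oracles to different summands of an objective, whereas our two oracles access the same function. Our outer loop is an inexact accelerated proximal point method [12, 13, 14], and (1) is an inexact lower model as in [15]. The pull toward $y$ is Halpern's anchoring [16]. The new step is Lemma 2, which meets a relative error criterion with a dimension-free number of forward passes.

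**Lower bounds.** Kerger [17] and Zhang et al. [18] proved exact-value lower bounds for nonsmooth convex functions. Dorn et al. [19] did so for quadratics, and we use their theorem to remove the logarithm when $Q\ge N^2$. Quadratics cannot give Theorem 3 in general, since on them gradients alone achieve error $\tilde O(\tau R^2/N^3)$ [20].

Our hard family builds on the shifted maximum of Nemirovski and Yudin [21], local smoothing [22], and hidden signs [23]. Lemma 3 uses shifted grids [24] and a Whitney-type expansion. The noise lower bound adapts the testing argument of [3].

## 5 Conclusion

For convex losses with bounded Hessian trace, the optimal optimization error depends on the product of the forward and backward budgets once $Q\gtrsim rN$. Forward passes deal with the sharp directions, which allows each backward pass to make a long accelerated step.

The result has limits. Language model losses are not convex, and we make no empirical claim. Algorithm 1 stores several parameter vectors and uses a perturbation scale that may shrink with the dimension. For $Q<N^2$, a gap of $\log^2T$ remains, and our lower bound relies on the trace condition being pointwise.

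## A Proofs

### A.1 Proofs of the upper bounds

**Proof of Lemma 1.** Let $\xi$ be a centered Gaussian vector with covariance $\Sigma\preceq I$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb E\,\mathcal L(u+\sqrt t\,\xi)=\frac12\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\mathcal L(u+\sqrt t\,\xi)\big)\le\frac\tau2 .$$
Hence, for every point $u$ and scalar $b$,
$$\mathbb E\,\mathcal L(u+b\xi)\le\mathcal L(u)+\tau b^2/2.\tag{2}$$

Write $x=x_s$, $\beta=\beta_s$, $g=\nabla\mathcal L(x)$ and $\tilde g=\nabla\mathcal L(x;\mathcal B_s)$. Put
$$a=n\beta g^*=\beta(y-p)/\eta,\qquad x'=x-\eta(zz^\top\tilde g-a).$$
Given $\tilde g$, split $z$ into its standard normal coordinate $\zeta$ along $\tilde g$ and an independent orthogonal part $z_\perp$. Then $zz^\top\tilde g=\zeta^2\tilde g+\zeta\|\tilde g\|z_\perp$.

Apply (2) to $z_\perp$ and then use $\ell$-smoothness. Since $\mathbb E\|\zeta^2\tilde g-a\|^2\le\|g-a\|^2+3\mathbb E\|\tilde g\|^2$ and $\ell\le\tau$, we obtain
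$$\mathbb E\,\Psi(x')\le\Psi(x)-\eta\langle g-\gamma,g-a\rangle+\frac{\eta\kappa}2\big(\|g-a\|^2+4\|g\|^2+4\sigma^2\big).$$
The inner product is at least $\frac34\|g-\gamma\|^2-\|a-\gamma\|^2$. The last term is at most
$$\eta\kappa\big(5\|g-\gamma\|^2+\|a-\gamma\|^2+4\|\gamma\|^2+2\sigma^2\big).$$
As $\kappa\le1/20$, it follows that
$$\mathbb E\,\Psi(x')\le\Psi(x)-\frac\eta2\|g-\gamma\|^2+2\eta\|a-\gamma\|^2+4\eta\kappa(\|\gamma\|^2+\sigma^2).$$

The update rule gives $x'-x_{s+1}=\beta(x_{s+1}-p)$. By convexity,
$$\Psi(x')\ge\Psi(x_{s+1})+\beta\langle\nabla\Psi(x_{s+1}),x_{s+1}-p\rangle=(1+\beta)\Psi(x_{s+1})+\beta D(x_{s+1}).$$
Combining the last two displays proves the lemma. ∎

**Proof of Lemma 2.** Let $\gamma\in\{0,g^*\}$. For $s<n$, both choices satisfy $\|n\beta_sg^*-\gamma\|\le2n\|g^*\|/(s+1)$.

Multiply Lemma 1 by $(s+1)(s+2)$, and drop the $D$ term and the squared norm on its left side. The sum over $s<n$ telescopes, because $(s+1)(s+2)(1+\beta_s)=(s+2)(s+3)$. Using $\eta n=1/\lambda$, we get
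$$\mathbb E\,\Psi(x_n)\le\frac{2\Psi(y)}{(n+1)(n+2)}+\frac{16\|g^*\|^2}\lambda+\frac{4\kappa(\|\gamma\|^2+\sigma^2)}{3\lambda}.$$
Smoothness gives $\Psi(y)\le(\lambda+\ell/2)\|g^*\|^2/\lambda^2$, and $\ell\le\kappa n\lambda$. So the first term is at most $\|g^*\|^2/(2\lambda)$, and
$$\mathbb E\,\Psi(x_n)\le\frac{17\|g^*\|^2+2\kappa\sigma^2}{\lambda}.\tag{3}$$
Taking $\gamma=0$ proves the first claim, since $\phi(y)=\mathcal L(p)+\|g^*\|^2/(2\lambda)$ and $\mathcal L(p)\ge\mathcal L^*$.

Now take $\gamma=g^*$, so that $\Psi\ge0$, and put $G=\|g^*\|^2+\sigma^2$. For $s\ge n$ we have $n\beta_sg^*=\gamma$, and Lemma 1 gives
$$\mathbb E\,\Psi(x_{s+1})+\frac1n\mathbb E\Big[D(x_{s+1})+\frac{\|\nabla\mathcal L(x_s)-g^*\|^2}{2\lambda}\Big]\le\mathbb E\,\Psi(x_s)+\frac{4\kappa G}{n\lambda}.$$
Sum over $s=n,\dots,545n$, apply (3), and divide by $544$. This yields
$$\mathbb E\,\Gamma(x_S)\le\Big(\frac{17}{544}+8\kappa\Big)\frac G\lambda\le\frac G{16\lambda}.\qquad∎$$

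**Proof of Theorem 2.** First let $\epsilon\to0$. Define
$$\Phi_t=A_t(\phi(w_t)-\mathcal L^*)+\tfrac12\|v_t-\theta^*\|^2 .$$
Condition on the history before round $t$, and let $g=\nabla\mathcal L(x)$. Apply (1) at $w_{t-1}$ with weight $A_{t-1}$ and at $\theta^*$ with weight $\alpha_t$:
$$A_{t-1}\phi(w_{t-1})+\alpha_t\mathcal L^*\ge A_t\big(\phi(y)-\Gamma(x)\big)+\alpha_t\langle g,\theta^*-v_{t-1}\rangle .$$
Expanding $\|v_t-\theta^*\|^2$ and using $\mathbb E[\tilde g\mid x]=g$ gives
$$\mathbb E\,\Phi_t-\Phi_{t-1}\le A_t\,\mathbb E\big[\phi(w_t)-\phi(y)+\Gamma(x)\big]+\frac{\alpha_t^2}2\mathbb E\|\tilde g\|^2 .$$
Since $\phi$ is $\lambda$-smooth,
$$\mathbb E\,\phi(w_t)-\phi(y)\le\frac{\mathbb E\|\tilde g-g^*\|^2-\|g^*\|^2}{2\lambda}\le\mathbb E\,\Gamma(x)+\frac{\sigma^2-\|g^*\|^2}{2\lambda}.$$
Lemma 2 gives $\mathbb E\|\tilde g\|^2\le\sigma^2+2\|g^*\|^2+4\lambda\mathbb E\Gamma(x)\le9G/4$. Also $\alpha_t^2\le A_t/(3\lambda)$. Therefore
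$$\mathbb E\,\Phi_t-\Phi_{t-1}\le\frac{A_t}\lambda\Big(\frac G8+\frac{\sigma^2-\|g^*\|^2}2+\frac{3G}8\Big)=\frac{A_t\sigma^2}\lambda .$$
Summing over $t$ yields
$$\mathbb E\,\phi(w_N)-\mathcal L^*\le\frac{6\lambda R^2}{N^2}+\frac{N\sigma^2}\lambda.\tag{4}$$
By Lemma 2, the output has error at most $204\lambda R^2/N^2+35N\sigma^2/\lambda$. The stated choices of $n$ and $\lambda$ give the claimed rate within the budget $Q$.

For $\epsilon>0$, couple the run with the limiting run by using the same randomness. The difference quotient at a point $x'$ differs from $\langle\nabla\mathcal L(x;\mathcal B),z\rangle$ by at most
$$\bar\ell\|z\|\|x'-x\|+\bar\ell\epsilon\|z\|^2/2 .$$
By induction, the two outputs differ by at most $\epsilon$ times a polynomial in the norms of the finitely many vectors $z$. This polynomial depends only on the parameters. Finally,
$$\mathcal L(x')-\mathcal L^*\le2(\mathcal L(x)-\mathcal L^*)+\ell\|x'-x\|^2 .$$
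So a positive $\epsilon$ costs a factor of two, plus a term that tends to zero with $\epsilon$ uniformly over the losses in dimension $d$. ∎

**Proof of the upper bound in Theorem 1.** We have three more methods.

- Returning $\theta_0$ has error at most $\ell R^2/2$.
- The proof of (4) also applies with $\phi$ replaced by $\mathcal L$, with $x=y$, $\Gamma=0$ and any $\lambda\ge\ell$. This gives $C(\ell R^2/N^2+\sigma R/\sqrt N)$ without forward passes.
- For $Q\ge2$, run $\mathrm{Settle}(\theta_0,n)$ with $n=\lfloor Q/2\rfloor$. Since $\phi(\theta_0)-\mathcal L^*\le\lambda R^2/2$, Lemma 2 bounds the error by $17\lambda R^2+2\tau\sigma^2/(n\lambda^2)$. Optimizing over $\lambda\ge256\tau/n$, and treating $\epsilon$ as above, gives
$$C\big(\tau R^2/Q+(\tau\sigma^2R^4/Q)^{1/3}\big).\tag{5}$$
For $Q=1$, the point $\theta_0$ already satisfies (5).

The first and third methods settle the cases $N=0$ and $\Xi=\ell R^2$.

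For $N\ge1$, use Theorem 2 if $Q\ge1092rN$ and the second method otherwise. The error is at most $C(\Delta+\sigma R/\sqrt N)$. The only remaining case is $\Xi=(\tau\sigma^2R^4/Q)^{1/3}<\sigma R/\sqrt N$. Then $\tau R^2/Q\le\sigma R$, so $\tau R^2/Q\le\Xi$ and (5) suffices. ∎

**Proofs of Corollaries 1 and 2.** The PL inequality implies $\operatorname{dist}(\theta,\arg\min\mathcal L)^2\le2(\mathcal L(\theta)-\mathcal L^*)/\mu$. When $\sigma=0$, the step sizes above do not depend on $R$. Restarting from the last output therefore halves the expected error whenever $(N+1)Q/r\ge C\ell/\mu$, up to an additive term that vanishes with $\epsilon$. This proves Corollary 1.

For Corollary 2, take $N=\lfloor U/(2c)\rfloor$ and $Q=\lfloor U/2\rfloor$ in Theorem 1. Conversely, every algorithm within the budget has $N+1\le2U/c$ and $Q\le U$. ∎

### A.2 Proof of the dithering lemma

All exponents written $O(1)$ are absolute constants.

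**Step 1: a partition of unity with small overlap.** Call the open cubes
$$z+\tfrac{j}{d+1}\mathbf 1+(0,1)^d,\qquad z\in\mathbb Z^d,\quad 0\le j\le d,$$
*cells*. Every point lies in at most $d+1$ cells.

Each coordinate of a point is at distance less than $1/(2d+2)$ from $\mathbb Z+j/(d+1)$ for at most one $j$. There are $d$ coordinates and $d+1$ shifts, so some cell contains the point with margin at least $1/(2d+2)$.

In each cell, take a smooth product bump with values in $[0,1]$ that equals one on the points with this margin. Dividing by the sum of the bumps gives a partition of unity $\{\chi_c\}$. After rescaling the cells to diameter $\rho$, we have $\|D^j\chi_c\|_\infty\le d^{O(1)}\rho^{-j}$ for $j\le3$.

Let $T_cu$ be the quadratic Taylor polynomial of $u$ at the center $x_c$ of $c$, and put $\Pi_\rho u=\sum_c\chi_cT_cu$. Then $u-\Pi_\rho u=\sum_c\chi_c(u-T_cu)$. By Taylor's theorem and the Leibniz rule, there is $2\le K\le d^{O(1)}$ such that
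$$\|D^j(u-\Pi_\rho u)\|_\infty\le K\rho^{3-j}\|D^3u\|_\infty,\qquad0\le j\le3.\tag{6}$$

**Step 2: expanding $h$.** Set $\rho_i=(4K)^{-i}/(4M)$, $u_0=h$ and $u_{i+1}=u_i-\Pi_{\rho_i}u_i$. By (6),
$$\|D^ju_i\|_\infty\le MK^i\rho_{i-1}^{3-j}\qquad(i\ge1,\ 0\le j\le3).$$
Thus $u_i\to0$ in $C^2$, and $h=\sum_i\Pi_{\rho_i}u_i$.

Write $T_cu_i$ as a polynomial in $(x-x_c)/\rho_i$. Its coefficients are at most $M^{O(1)}4^{-i}\rho_i^2$. For $i\ge1$ this follows from the last display. For $i=0$ it follows from the bounds on the support and third derivative of $h$.

Let $\nu=(i,c,m)$ range over levels $i\ge0$, level-$i$ cells $c$ that meet the ball of radius $M+1$, and monomials $m$ of degree at most two. For a large absolute constant $C_1$, define
$$\varphi_\nu(x)=M^{-C_1}2^{-i}\rho_i^2\,\chi_c(x)\,m\big((x-x_c)/\rho_i\big).$$
Then $h=\sum_\nu\vartheta_\nu\varphi_\nu$ with $|\vartheta_\nu|\le M^{C_1+O(1)}2^{-i}$. We record two facts.

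- **(a)** Fix any $M$ or fewer points. The coefficients $\vartheta_\nu$ whose cells contain one of these points have $\ell_2$ norm at most $M_1=M^{O(1)}$. Indeed, each point contributes at most $(d+1)^3$ indices per level.
- **(b)** The coefficient $\vartheta_{(i,c,m)}$ is determined by $h$ within distance $2\rho_0$ of $x_c$. This follows from the recursion, since $\sum_i\rho_i<2\rho_0$.

**Step 3: the dither.** Let $e=\sum_\nu Z_\nu\varphi_\nu$, with independent standard normal $Z_\nu$. There are at most $M^{O(d(i+1))}$ indices at level $i$. By a union bound, with probability at least $9/10$,
$$|Z_\nu|\le M^{O(1)}(i+1)\qquad\text{for all }\nu=(i,c,m).$$
Almost surely, this bound fails for only finitely many $\nu$.

Each $\varphi_\nu$ and its first two derivatives are bounded by $M^{O(1)-C_1}2^{-i}$, and at most $(d+1)^3$ terms per level are nonzero at any point. So the series converges in $C^2$ almost surely, and property 1 holds for large $C_1$.

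**Step 4: simulation.** Put $X=\vartheta+Z$. A value or partial derivative of $h+e$ at $x$ equals $\langle v,X\rangle$ for a known $v\in\ell_2$, supported on indices whose cells contain $x$. We treat a gradient query as $d+1$ such measurements.

Write $v=v_\parallel+v_\perp$, where $v_\parallel$ is the projection onto the span of the earlier measurement vectors. The history determines $\langle v_\parallel,X\rangle$. If $v_\perp=0$, this is the answer. Otherwise, conditionally on the history, the answer is
$$\langle v_\parallel,X\rangle+\|v_\perp\|\,Y,\qquad Y\sim\mathcal N\Big(\frac{\langle v_\perp,\vartheta\rangle}{\|v_\perp\|},\,1\Big).$$
The algorithm $\mathcal A'$ runs $\mathcal A$ and generates each $Y$ as follows.

*Value queries.* By (a), the mean of $Y$ lies in $[-M_1,M_1]$. The pointwise supremum of the unit-variance normal densities with such means has integral $1+2M_1/\sqrt{2\pi}\le1+M_1$. We draw $Y$ from this supremum, normalized, without querying $h$. The true density is at most $1+M_1$ times the simulated one.

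*Gradient queries.* Let $x$ be the query point. Join two of the points queried so far, including $x$, if they share a cell. Measurement vectors from different connected components have disjoint supports. Hence $v_\perp$ is supported on cells that meet the component of $x$.

The centers of those cells lie within $M\rho_0$ of $x$. By (b), their coefficients are determined by $h$ within distance $(M+2)\rho_0<1$ of $x$. One ball query therefore lets $\mathcal A'$ sample all $d+1$ answers from their exact conditional laws.

Multiplying these conditional bounds, the law of the true transcript is at most $(1+M_1)^Q$ times the law of the simulated transcript. This proves property 2. ∎

### A.3 Proofs of the lower bounds

**Proof of Theorem 3.** For a large absolute constant $C_2$, set
$$k=\lceil r\rceil,\qquad W=20(N+1),\qquad d=\lceil C_2T\log T\rceil,\qquad q=1+\lceil\log_2d\rceil .$$
In particular, $k$ and $W$ are smaller than $d$.

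**Step 1: a smooth top-$k$ average.** Let $\mathrm{top}_k(u)$ be the average of the $k$ largest coordinates of $u\in\mathbb R^d$. Define
$$F(u)=\mathbb E\,\mathrm{top}_k(u+\xi+\xi'),$$
where all noise coordinates are independent and lie in $[0,1]$. Each $\xi_i$ has tail $H(t)=\Pr[\xi_i>t]=(1-t)^q$ on $[0,1]$. Each $\xi_i'$ has a fixed smooth bump density. Then $F$ is smooth and convex, and its derivatives of orders one to three are bounded by $d^{O(1)}$.

Let $m_i$ be the $k$-th largest of the perturbed coordinates other than $i$. Then
$$\partial_iF=\tfrac1k\mathbb E\,H(m_i-u_i-\xi_i'),\qquad\partial_i^2F=\tfrac1k\mathbb E\,|H'(m_i-u_i-\xi_i')| .$$
Since $F(u+t\mathbf 1)=F(u)+t$, the partial derivatives sum to one, and each row of the Hessian sums to zero. The off-diagonal entries are nonpositive, because $m_i$ is nondecreasing in the other coordinates.

We have $|H'|\le q$. Considering $t\le1/2$ and $t>1/2$ separately also gives $|H'|\le2qH+q/d$. With Gershgorin's theorem, these facts yield
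$$\|\nabla F\|^2\le1/k,\qquad\|\nabla^2F\|\le2q/k,\qquad\operatorname{tr}\nabla^2F\le3q.\tag{7}$$

**Step 2: the hard losses.** Draw independent uniform signs $s_i$ and independent uniform offsets $b_i\in[0,W]$. Let $\psi$ be a fixed smooth convex function that equals $\max\{t,0\}$ for $|t|\ge1$. Writing $s\odot x$ for the coordinatewise product, define
$$P(x)=\frac{\|x\|^2}{64Wd},\qquad h(x)=\psi\big(F(s\odot x+b)-P(x)+6W\big),\qquad\mathcal L=2P+h+e .$$

On the support of $h$ we have $P(x)\le\|x\|/\sqrt k+8W$. Hence $\|x\|\le87Wd/\sqrt k$ and $\|\nabla P\|\le3/\sqrt k$ there. So Lemma 3 applies with some $M=d^{O(1)}$, which we take to be at least $32Wd$. Let $e$ be its dither, independent of $(s,b)$. Call $e$ *good* if it satisfies the bounds in property 1.

With $\tilde F(x)=F(s\odot x+b)$,
$$\nabla^2(P+h)=\psi'\,\nabla^2\tilde F+(1-\psi')\nabla^2P+\psi''\,(\nabla\tilde F-\nabla P)(\nabla\tilde F-\nabla P)^\top .$$
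For good $e$, we also have $0\preceq\nabla^2(P+e)\preceq I/(16Wd)$. By (7), $\mathcal L$ is then convex, with
$$\|\nabla^2\mathcal L\|\le C_3q/k,\qquad\operatorname{tr}\nabla^2\mathcal L\le C_3q$$
for an absolute constant $C_3$.

At $x=-8Ws$ we have $P=W$ and $h=0$, so $\mathcal L^*\le2W+1$. Since $\mathcal L\ge2P-1$, every minimizer has squared norm at most $128W^2d$. Thus, for good $e$, Assumption 1 holds with the given $r$ and with
$$\ell_0=C_3q/r,\qquad R_0^2=128W^2d .$$

Call an output $x$ *successful* if fewer than $k$ coordinates satisfy $s_ix_i\ge0$. An unsuccessful output has $\tilde F(x)\ge0$. For good $e$, it therefore has $\mathcal L(x)\ge6W-1$ and error at least $3W$.

**Step 3: ball queries almost never succeed.** Consider an algorithm that makes $N$ ball queries to $h$, and fix its random seed. Queries with $\|x\|>M+1$ return zero, so we may assume that none are made.

For a query $x$, put $u=s\odot x+b$, and let $u_{(k)}$ be its $k$-th largest coordinate. Moving within the unit ball and adding $\xi+\xi'$ changes each coordinate by an amount in $[-1,3]$. So coordinates below $u_{(k)}-4$ never enter the top $k$.

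The answer is therefore determined by the pairs $(s_i,b_i)$ for two sets of indices:

- the fewer than $k$ indices with $u_i>u_{(k)}$;
- the indices with $u_i\in[j-4,j+1]$, where $j=\lfloor u_{(k)}\rfloor$.

A *hint* consists of integers $j_1,\dots,j_N$ of magnitude at most $M+W+2$, together with a set $J$ of at most $(N+1)k$ indices. There are at most $d^{C(N+1)k}$ hints.

For a fixed hint, define a modified run. It answers query $x^t$ using only the coordinates in $J$ and those in the window
$$s_ix_i^t+b_i\in[j_t-4,j_t+1].$$
If there are fewer than $k$ such coordinates, it answers zero. The modified run *wins* if its output $x$ satisfies $s_ix_i<0$ for all $i\notin J$.

Whenever the true run succeeds, some modified run coincides with it and wins. To see this, use the true values of $j_t$, and let $J$ contain all the indices above the $k$-th largest coordinates, together with the exceptions in the output.

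Now fix a hint and condition on the pairs indexed by $J$. For $i\notin J$, let $\pi(i)\in\{1,\dots,N,\infty\}$ be the first round in which $i$ falls in the window. Prescribe the whole map $\pi$. On the event that it occurs, $x^t$ is a fixed function of the pairs with $\pi(i)<t$, and the output is a fixed function of the pairs with $\pi(i)<\infty$.

Expose the independent pairs in the order given by $\pi$. A pair with $\pi(i)=t$ falls in its window with conditional probability at most $5/W$. A pair with $\pi(i)=\infty$ has $s_ix_i<0$ with conditional probability at most $1/2$. Summing the resulting products over all maps $\pi$ gives
$$\Pr[\text{the modified run wins}]\le\Big(\frac{5N}W+\frac12\Big)^{d-|J|}\le\Big(\frac34\Big)^{d-(N+1)k}.$$

**Step 4: conclusion.** Since $P$ is known, querying $\mathcal L$ is equivalent to querying $h+e$. By Lemma 3 and a union bound over hints, an algorithm with $Q$ forward and $N$ backward passes succeeds with probability at most
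$$M^{CQ}\,d^{C(N+1)k}\,(3/4)^{d-(N+1)k}\le d^{O(T)}(3/4)^{d-T}\le1/10,$$
provided $C_2$ is large enough.

So with probability at least $4/5$, the dither is good and the output is unsuccessful. Some fixed $(s,b,e)$ with good $e$ therefore gives expected error at least
$$2W=\frac{\ell_0R_0^2\,r}{64\,C_3\,q\,Wd}\ge\frac{\ell_0R_0^2\,r}{C(N+1)\,T\log^2T}.$$
Finally, $T/r\le3(N+1+Q/r)$. Rescaling the domain and the values turns $(\ell_0,R_0)$ into $(\ell,R)$ and proves the theorem. ∎

**Proof of the lower bound in Theorem 1.** Noiseless losses are admissible for every $\sigma$, so Theorem 3 gives the first term. It remains to prove $\mathrm{Err}\ge\Xi/C$ and to remove the logarithm when $Q\ge N^2$.

*Removing the logarithm.* We use the following result of Dorn et al. [19, Theorem 2.1]. Let $0<\delta\le\ell'R^2/32$. Suppose a randomized algorithm reaches error $\delta$ with probability at least $2/3$ on every $\ell'$-smooth convex quadratic on $\mathbb R^d$ that has a minimizer of norm at most $R$. Then it needs at least
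$$\frac d{4096}\min\Big\{d,\sqrt{\ell'R^2/\delta}\Big\}$$
exact values.

Suppose $Q\ge N^2$, and take
$$d=\Big\lceil2^{15}\Big(r+\frac Q{N+1}\Big)\Big\rceil\ge2^{14}(N+1),\qquad\ell'=\frac\tau d,\qquad\delta=\frac{\ell'R^2}{2^{28}(N+1)^2}.$$
These quadratics satisfy Assumption 1, and the cited bound is $4d(N+1)$.

On a quadratic, central differences simulate a backward pass with $2d+1$ values. Our algorithm can thus be simulated with $Q+(2d+1)N<4d(N+1)$ values. So on some quadratic its expected error is at least $\delta/3\ge\Delta/C$.

*The noise term.* If $\sigma=0$, then either $\Xi=0$, or $N=Q=0$ and $\Xi=\Delta$. So assume $\sigma>0$.

Put $\mu=\Xi/(4R^2)\le\ell/4$ and $d=\lfloor\tau/\mu\rfloor$. Draw $u$ uniformly from $\{\pm R/\sqrt d\}^d$, and let
$$\mathcal L(\theta;\mathcal B)=\frac\mu2\|\theta\|^2-\langle\mu u+\xi_{\mathcal B},\theta\rangle,\qquad\xi_{\mathcal B}\sim\mathcal N(0,\sigma^2I/d).$$
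This loss is admissible, and its error at $\theta$ is $\frac\mu2\|\theta-u\|^2$.

After orthogonalizing within each minibatch, the algorithm observes at most $Nd+Q$ scalars. Each is conditionally distributed as $\mathcal N(\mu\langle v,u\rangle,\sigma^2/d)$ for an adaptively chosen unit vector $v$. Flipping $u_i$ contributes $2\mu^2R^2v_i^2/\sigma^2$ to the KL divergence. Averaged over $i$, the divergence between the transcripts is at most
$$\frac{2\mu^2R^2}{\sigma^2}\Big(N+\frac Qd\Big)\le2\Big(\frac1{16}+\frac1{32}\Big)<\frac12 .$$
By Pinsker's inequality, the average total variation distance is at most $1/2$. In expectation, the output therefore has the wrong sign in at least $d/4$ coordinates. Its expected error is at least $\mu R^2/8=\Xi/32$. ∎
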